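\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\oB}{\overline{B}}

\begin{document}

\title{Coded Caching with Low Subpacketization Levels and Repeated Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Ramamoorthy used a single parity check code to obtain a coded caching scheme for $K=qk$ users, each caching a fraction $1/q$ of the library, with $q^{k-1}$ subfiles per file and rate $q-1$. This rate stays the same however many users ask for the same file. We ask how much their placement can gain from repeated demands. Let $\rho(n)=(q-1)(1-(1-1/q)^n)$. We give a linear delivery scheme that serves any demand for $n$ distinct files at rate at most $\rho(n)+(q-1)/k$. For every library size, the resulting worst-case rate is within a factor $(1+1/k)(1+2/k)$ of the optimum over all uncoded placements. For fixed $q$, the subpacketization level grows only by a factor polynomial in $k$. We also prove a converse that covers nonlinear delivery. For fixed $q$, large $k$ and any number $N\ge2$ of files, the optimal worst-case rate of the placement is $\min\{q-1,\rho(N)+\Theta(1/k)\}$. The original delivery scheme becomes exactly optimal at a library size of $\log_{q/(q-1)}k+O(1)$, which is logarithmic in the number of users. For $q=N=2$ the optimal rate is exactly $\frac34+\frac1{4(k-1)}$.
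\end{abstract}

\section{Introduction}

Much of the peak traffic in a content delivery network is due to a few popular files. Caches near the users relieve the server of a part of this traffic. Coded caching \cite{MN} reduces it further by sending signals that are useful to many users at once. When there are many users and few popular files, the same file is requested many times, and a good scheme should benefit from this as well.

Reference \cite{MN} studied a server with $N$ files and $K$ users with caches of $M$ files each. For uncoded placement, Yu, Maddah-Ali and Avestimehr \cite{YMA} found the optimal rate for all $N$ and $K$ (see also \cite{WTP} for $N\ge K$). They showed that repeated demands make some transmissions of \cite{MN} redundant, and that it is optimal to omit these. Both schemes split each file into $\binom{K}{KM/N}$ subfiles. This number is called the subpacketization level.

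For $K=qk$ and $M/N=1/q$, Tang and Ramamoorthy \cite{TR} and Yan et al.\ \cite{Yan} independently reduced the subpacketization level to $q^{k-1}$, at rate $q-1$. The placement in \cite{TR} is the resolvable design of a single parity check (SPC) code over $\bbZ_q$. If $N\ge K$, this rate exceeds that of \cite{MN} only by the factor $(k+1)/k$. For a small library the loss is much larger. With $q=N=2$, for instance, the rate is $1$, while that of \cite{YMA} is below $3/4$ for every $K$.

Many other low subpacketization schemes are now known, e.g., from linear block codes \cite{TRjournal}, hypergraphs \cite{SZG} and regenerating codes \cite{CLTW}. Their rates are also computed as if all demands were distinct. Reference \cite{DSX} treats all $N$ and approaches the rate of \cite{YMA} with polynomial subpacketization, but in a regime where $M/N\to1$. The closest converse is that of \cite{CHWW}. It assumes $N\ge K$ and one-shot delivery, and shows that rate $q-1$ is optimal for the SPC placement when $q=2$ and approximately optimal when $q>2$.

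In this work we keep the SPC placement and ask how its optimal rate depends on the number of files. We have not found this question in the literature. Throughout, $q,k\ge2$ are integers, and
\[
p=1-\frac1q,\qquad \rho(n)=\sum_{j=1}^{n}p^j=(q-1)(1-p^n).
\]
The quantity $\rho(n)$ is the decentralized rate of \cite{YMA} for $n$ distinct requests.

\subsection{Main contributions}
\begin{itemize}
\item We serve any demand for $n$ distinct files at rate at most $\rho(n)+\min\{n,q-1\}/k$ (Theorem~\ref{thm:scheme}). For fixed $q$ and $k\to\infty$, this gives the rate of \cite{YMA} asymptotically at every library size, and retains the exponential saving in subpacketization of \cite{TR}. To our knowledge, no earlier scheme does both.
\item For fixed $q$, large $k$ and $N\ge2$, we show that an excess of order $1/k$ over $\rho(N)$ is unavoidable in the worst case, until the rate reaches $q-1$. It reaches $q-1$ at $N=\log_{1/p}k+O(1)$ (Theorems~\ref{thm:converse} and~\ref{thm:main}). These bounds hold for arbitrary delivery schemes.
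\item For $q=2$ and all $k$, we locate this library size to within two files, and we find the exact rate for $N=2$ (Theorem~\ref{thm:binary}).
\end{itemize}

Section~\ref{sec:prob} sets up the problem. The delivery scheme is in Section~\ref{sec:scheme} and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:comp} compares the results with earlier schemes, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation and Preliminaries}
\label{sec:prob}

A server holds independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. It reaches $K=qk$ users through a noiseless broadcast link. We write $[n]=\{1,\dots,n\}$ and represent $\bbZ_q$ by $\{0,\dots,q-1\}$.

\begin{definition}[SPC placement \cite{TR}]
The points and blocks of the SPC design are
\begin{align*}
X&=\{x\in\bbZ_q^k: x_k=x_1+\dots+x_{k-1}\},\\
B_{i,l}&=\{x\in X:x_i=l\},\qquad i\in[k],\ l\in\bbZ_q.
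\end{align*}
Each file $W_m$ is cut into equal subfiles $W_{m,x}$, $x\in X$. User $U_{i,l}$ stores $W_{m,x}$ for all $m\in[N]$ and $x\in B_{i,l}$. The parallel class $\calP_i$ consists of the blocks $B_{i,l}$, $l\in\bbZ_q$, which we identify with their users.
\end{definition}

Deleting any one coordinate is a bijection from $X$ to $\bbZ_q^{k-1}$. For $A\subseteq X$ we write $\overline A=X\setminus A$.

User $U_{i,l}$ requests the file with index $d_{i,l}$, and the demand $\bfd=(d_{i,l})$ is known to everyone. The server broadcasts a function $Y$ of the files, of at most $RF$ bits. Each user estimates its file from $Y$ and its cache. No linearity is assumed.

\begin{definition}
$R(\bfd)$ is the infimum of the rates $R$ for which, under the SPC placement, the probability of error can be made to vanish along a sequence $F\to\infty$. The optimal worst-case rate is $R^*(N)=\max_{\bfd\in[N]^K}R(\bfd)$.
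\end{definition}

A file that nobody requests can be fixed at the value that minimizes the probability of error. Hence $R^*(N)$ is nondecreasing in $N$.

We recall the delivery scheme of \cite{TR}. For $y\in\bbZ_q^k\setminus X$, let $y^{(j)}$ be the point of $X$ that differs from $y$ only in coordinate $j$. The server sends
\begin{equation}
\bigoplus_{j\in[k]}W_{d_{j,y_j},\,y^{(j)}},\qquad y\in\bbZ_q^k\setminus X.
\label{eq:TR}
\end{equation}
User $U_{i,y_i}$ has every term except the $i$-th. Any $x\notin B_{i,l}$ equals $y^{(i)}$ for the word $y$ obtained by changing $x_i$ to $l$. So all users decode, and $R^*(N)\le q-1$.

In contrast with \cite{YMA}, omitting redundant equations may save nothing.

\begin{example}
\label{eg:nored}
Let $q=2$ and let $k$ be odd. If all files are set equal, \eqref{eq:TR} becomes the adjacency operator of the $k$-cube applied to a vector supported on $X$. Over $\bbF_2$, the square of this operator is $k$ times the identity, so it is invertible. Thus the $2^{k-1}$ equations in \eqref{eq:TR} are linearly independent for every demand.
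\end{example}

\section{A Delivery Scheme for Repeated Demands}
\label{sec:scheme}

Suppose that the requested files are $W_1,\dots,W_n$. We first serve all parallel classes but one, using a change of basis that depends on the demand. In the new basis, all users who request the same file can be treated as a single user.

\subsection{Change of Basis Construction}

Fix $j\in[k]$, let $I=[k]\setminus\{j\}$, and identify $X$ with $\bbZ_q^I$. Let $\bbF$ be a finite field of characteristic two with at least $q^2$ elements. Cut each subfile into $q^n$ pieces indexed by $z\in\bbZ_q^n$. We treat a piece as one symbol of $\bbF$; longer pieces are processed symbol by symbol. The pieces of $W_m$ with index $z$ form a vector
\[
\bfw_m(z)\in\bbF^X=\bigotimes_{i\in I}\bbF^q.
\]
For a row vector $\bfv\in\bbF^q$, let $C_i(\bfv)$ be the linear map that applies $\bfv$ to the $i$-th tensor factor and the identity to the others. If $\bfe_l$ is the $l$-th unit row vector, then $U_{i,l}$ has $C_i(\bfe_l)\bfw_m(z)$ in its cache. A tensor $\bfu$ is determined by the values $C_i(\bfv)\bfu$ as $\bfv$ runs over a basis.

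Choose $q^2$ distinct elements $\alpha_{l,t}\in\bbF$, where $l,t\in\bbZ_q$, and put
\[
\bfv_{l,t}=(1,\alpha_{l,t},\dots,\alpha_{l,t}^{q-1}).
\]
Any $q$ of these vectors form a basis. Let $\bfG_i(z)$ be the $q\times q$ matrix whose $l$-th row is $\bfv_{l,z_r}$ with $r=d_{i,l}$. It is invertible, so we can define
\begin{equation}
\bfu_m(z)=\Big(\bigotimes_{i\in I}\bfG_i(z)\Big)^{-1}\bfw_m(z).
\label{eq:basis}
\end{equation}

The next lemma shows that what a user sees of $\bfu_m(z)$ is governed only by the coordinate of $z$ that belongs to its own request.

\begin{lemma}
\label{lem:view}
Let $i\in I$ and $r=d_{i,l}$. From its cache, $U_{i,l}$ can compute $C_i(\bfv_{l,z_r})\bfu_m(z)$ for all $m\in[n]$ and $z\in\bbZ_q^n$.
\end{lemma}
\begin{proof}
Since $\bfe_l\bfG_i(z)=\bfv_{l,z_r}$, we have
\[
C_i(\bfe_l)\bfw_m(z)=\Big(\bigotimes_{i'\in I\setminus\{i\}}\bfG_{i'}(z)\Big)C_i(\bfv_{l,z_r})\bfu_m(z).
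\]
The left side is cached, and the matrix in parentheses is known and invertible.
\end{proof}

Making unwanted terms align while the wanted terms have full rank is a principle familiar from regenerating codes. It was applied to caching in \cite{CLTW}. Here it is arranged by \eqref{eq:basis} after the demand is known, and the caches remain uncoded.

\subsection{Usage in the delivery phase}

\begin{example}
Let $q=n=2$, with $k$ and the demand arbitrary. Put
\begin{align*}
\mathbf a(z_2)&=\bfu_1(0,z_2)+\bfu_1(1,z_2),\\
\mathbf b(z_1)&=\bfu_2(z_1,0)+\bfu_2(z_1,1).
\end{align*}
The four vectors $\mathbf a(z_2)+\mathbf b(z_1)$ add up to zero. The server sends three of them, at rate $3/4$.

Suppose that $U_{i,l}$, $i\in I$, requests $W_1$. By Lemma~\ref{lem:view} it knows $C_i(\bfv_{l,z_1})\mathbf b(z_1)$. It therefore learns $C_i(\bfv_{l,z_1})\mathbf a(z_2)$ for both values of $z_1$, and hence $\mathbf a(z_2)$. Its cache also gives $C_i(\bfv_{l,0})\bfu_1(0,z_2)$ and $C_i(\bfv_{l,1})\bfu_1(1,z_2)$. Together with $\mathbf a(z_2)$, these determine $\bfu_1(0,z_2)$ and $\bfu_1(1,z_2)$.
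\end{example}

In general, let $z^{m\to s}$ denote $z$ with its $m$-th coordinate replaced by $s$.

\noindent{\bf Delivery algorithm for the classes other than $\calP_j$}
\begin{enumerate}
\item Compute the vectors $\bfu_m(z)$ in \eqref{eq:basis}.
\item For $1\le s\le q-1$ and $z\in\bbZ_q^n$, let
\[
Y_s(z)=\sum_{m=1}^n\big(\bfu_m(z^{m\to s})-\bfu_m(z^{m\to0})\big).
\]
\item Transmit those $Y_s(z)$ for which $z$ has at least one zero coordinate.
\end{enumerate}

\begin{claim}
\label{claim:alg}
The algorithm has rate $\rho(n)$, and every user outside $\calP_j$ recovers its file.
\end{claim}

The proof is in the Appendix. To serve all users, we let the classes take turns at being left out.

\begin{theorem}
\label{thm:scheme}
Under the SPC placement, any demand for $n$ distinct files can be served with zero error at rate
\[
\rho(n)+\frac{\min\{n,q-1\}}{k},
\]
by a linear scheme over $\bbF$ that cuts each subfile into $kq^n$ pieces.
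\end{theorem}
\begin{proof}
Cut each subfile into $k$ equal parts $W^{(j)}_{m,x}$, $j\in[k]$. For each $j$, run the algorithm on the $j$-th parts with $\calP_j$ left out. The total rate is $\rho(n)$. A user in $\calP_j$ now lacks only the $j$-th parts of its file.

There are two ways to finish. The server can send $\bigoplus_jW^{(j)}_{m,x}$ for all $m\in[n]$ and $x\in X$, at rate $n/k$. Alternatively, it can send \eqref{eq:TR} with the $j$-th term replaced by its $j$-th part, at rate $(q-1)/k$. It uses the cheaper one.
\end{proof}

\section{Lower Bounds for Arbitrary Delivery Schemes}
\label{sec:lower}

We now show that the term of order $1/k$ is forced by the parity check. Roughly speaking, a user is served efficiently only if the signal for the other files does not mix subfiles across the blocks of its class. However, serving $\calP_k$ efficiently requires mixing subfiles with different values of $x_k$. Such subfiles also differ in another coordinate, so one of the other $k-1$ classes must pay.

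\subsection{A submodular function}

Fix $\bfd$ and a sequence of codes with $F\to\infty$, vanishing probability of error and rate tending to $R(\bfd)$. Let $\Omega=[N]\times X$ index the subfiles. After passing to a subsequence, the limit
\[
h(J)=\lim\frac1F H(Y\mid W_{\Omega\setminus J})
\]
exists for all $J\subseteq\Omega$. Such set functions are a standard tool in index coding \cite{BKL}. The function $h$ is nondecreasing, $0\le h(J)\le|J|/|X|$, and $h(\Omega)\le R(\bfd)$. It is submodular, because $H(Y,W_{\Omega\setminus J})$ is submodular in $J$ and $H(W_{\Omega\setminus J})$ is modular.

Suppose that $J\subseteq[N]\times\oB_{i,l}$ and that $D\subseteq J$ consists of subfiles of the file requested by $U_{i,l}$. Then
\begin{equation}
h(J)=\frac{|D|}{|X|}+h(J\setminus D).
\label{eq:dec}
\end{equation}
Indeed, $h(J)-h(J\setminus D)$ is the limit of $I(Y;W_D\mid W_{\Omega\setminus J})/F$. The conditioning includes the cache of $U_{i,l}$, so Fano's inequality gives \eqref{eq:dec}.

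For $A\subseteq X$ write $J[A]=J\cap([N]\times A)$. We measure the mixing across a set $A$, and across a class $\calP_i$, by
\begin{align*}
\lambda_J(A)&=h(J[A])+h(J[\overline A])-h(J),\\
\delta_i(J)&=\sum_{l\in\bbZ_q}h(J[\oB_{i,l}])-(q-1)h(J).
\end{align*}
The following two claims are proved in the Appendix. The second is where the parity check is used.

\begin{claim}
\label{claim:delta}
If $A$ is a nonempty proper subset of $X$ and a union of blocks of $\calP_i$, then $0\le\lambda_J(A)\le\delta_i(J)$. Moreover, $\delta_i(J)\le\delta_i(J')$ whenever $J\subseteq J'$.
\end{claim}

\begin{claim}
\label{claim:parity}
For every $J\subseteq\Omega$,
\[
\sum_{l\in\bbZ_q}\lambda_J(B_{k,l})\le2(q-1)\sum_{i=1}^{k-1}\delta_i(J).
\]
\end{claim}

\begin{lemma}
\label{lem:peel}
Let $1\le m\le k-1$. Suppose that, for each $i<k$, all users of $\calP_i$ request file $\min\{i,m\}$. If $T\subseteq\Omega$ contains no subfile of $W_1,\dots,W_m$, then
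\[
R(\bfd)\ge\rho(m)+p^mh(T)+\frac{\sum_l\lambda_T(B_{k,l})}{2q(q-1)(k-1)}.
\]
\end{lemma}
\begin{proof}
Choose $i_m<k$ to maximize $\delta_{i_m}(T)$. Then choose $i_1,\dots,i_{m-1}<k$ so that the classes $\calP_{i_1},\dots,\calP_{i_m}$ request distinct files $f_1,\dots,f_m$. Put $T_0=T$ and $T_j=T_{j-1}\cup(\{f_j\}\times X)$. By \eqref{eq:dec}, for every $l$,
\[
h(T_j)\ge h(T_j[\oB_{i_j,l}])=p+h(T_{j-1}[\oB_{i_j,l}]).
\]
Averaging over $l$ gives
\[
h(T_j)\ge p+p\,h(T_{j-1})+\frac1q\delta_{i_j}(T_{j-1}).
\]
By Claim~\ref{claim:delta}, the last term is nonnegative, and for $j=m$ it is at least $\delta_{i_m}(T)/q$. Hence
\[
R(\bfd)\ge h(T_m)\ge\rho(m)+p^mh(T)+\frac1q\delta_{i_m}(T).
\]
Claim~\ref{claim:parity} and the choice of $i_m$ complete the proof.
\end{proof}

\subsection{The optimal rate}

In Lemma~\ref{lem:peel}, a saving in $h(T)$ is discounted by $p^m$, while the mixing that produces it is charged with a weight of order $1/k$. Once $m$ is logarithmic in $k$, the saving no longer pays.

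\begin{theorem}
\label{thm:converse}
The following hold for the SPC placement.
\begin{enumerate}
\item[(a)] If $2\le N\le k$, then
\[
R^*(N)\ge\rho(N)+\frac1q\min\Big\{p^{N-1},\frac1{2(q-1)(k-1)}\Big\}.
\]
\item[(b)] Let $m_0=\lceil\log_{1/p}(q(q-1)(k-1))\rceil$. If $m_0\le k-1$, then $R^*(N)=q-1$ for all $N\ge m_0+q$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Use Lemma~\ref{lem:peel} with $m=N-1$. Let all users of $\calP_k$ request $W_N$, and take $T=\{N\}\times X$. Equation \eqref{eq:dec} for $U_{k,l}$ gives $h(T[\oB_{k,l}])=p$. The same equation for another user of $\calP_k$ gives $h(T[B_{k,l}])=1/q$. Thus $\nu=1-h(T)$ lies in $[0,1/q]$, and $\lambda_T(B_{k,l})=\nu$ for all $l$. The lemma yields
\[
R(\bfd)\ge\rho(N)+p^{N-1}\Big(\frac1q-\nu\Big)+\frac{\nu}{2(q-1)(k-1)}.
\]
Minimizing over $\nu\in[0,1/q]$ proves (a).

(b) Use Lemma~\ref{lem:peel} with $m=m_0$. Let $U_{k,l}$ request file $g_l=m_0+1+l$, and take
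\[
T=\{(g_l,x):l\in\bbZ_q,\ x\notin B_{k,l}\}.
\]
Since $|T|=(q-1)|X|$, the number $\nu=q-1-h(T)$ is nonnegative. Applying \eqref{eq:dec} in turn to the $q-1$ users $U_{k,l'}$ with $l'\ne l$ gives $h(T[B_{k,l}])=p$. Applying it to $U_{k,l}$ gives $h(T[\oB_{k,l}])=p+h(T^l)$, where $T^l$ is $T[\oB_{k,l}]$ with the subfiles of file $g_l$ removed.

An element $(g_a,x)$ of $T$ lies in $T^l$ exactly when $l\notin\{a,x_k\}$, that is, for $q-2$ values of $l$. Shearer's inequality (a case of \eqref{eq:uncross} in the Appendix) gives $\sum_lh(T^l)\ge(q-2)h(T)$. Therefore
\[
\sum_l\lambda_T(B_{k,l})\ge2(q-1)-2h(T)=2\nu.
\]
As $\rho(m_0)+p^{m_0}(q-1)=q-1$, the lemma yields
\[
R(\bfd)\ge q-1+\nu\Big(\frac1{q(q-1)(k-1)}-p^{m_0}\Big)\ge q-1.
\]
The delivery \eqref{eq:TR} attains this rate.
\end{proof}

Let $N^*$ be the least $N$ with $R^*(N)=q-1$. The delivery of \cite{TR} is optimal in the worst case precisely when $N\ge N^*$.

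\begin{theorem}
\label{thm:main}
Suppose that $k\ge m_0+q-1$, which holds for fixed $q$ and all large $k$. Then, for every $N\ge2$,
\begin{align*}
R^*(N)&\ge\min\Big\{q-1,\ \rho(N)+\frac1{3q^3k}\Big\},\\
R^*(N)&\le\min\Big\{q-1,\ \rho(N)+\frac{q-1}{k}\Big\}.
\end{align*}
Furthermore, $\log_{1/p}k\le N^*\le m_0+q$. In particular, $N^*=\log_{1/p}k+O(1)$ for fixed $q$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:scheme} and \eqref{eq:TR}. It is less than $q-1$ when $p^N>1/k$, so $N^*\ge\log_{1/p}k$. Theorem~\ref{thm:converse}(b) settles all $N\ge m_0+q$. For the remaining $N$ we have $N\le k$ and
\[
p^{N-1}\ge p^{q-1}p^{m_0-1}>\frac1{3q(q-1)(k-1)},
\]
because $p^{q-1}>1/e$. Now apply Theorem~\ref{thm:converse}(a).
\end{proof}

For $q=2$ the constants are closer, and there is no restriction on $k$. The proof is deferred to the Appendix.

\begin{theorem}
\label{thm:binary}
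Let $q=2$. For all $k\ge2$ and $N\ge2$,
\begin{align*}
R^*(N)&\ge\min\Big\{1,\ 1-2^{-N}+\frac1{4(k-1)}\Big\},\\
R^*(N)&\le\min\Big\{1,\ 1-2^{-N}+\frac1k\Big\}.
\end{align*}
Hence $\lceil\log_2k\rceil\le N^*\le\lceil\log_2(k-1)\rceil+2$. For $N=2$ the lower bound is exact:
\[
R^*(2)=\frac34+\frac1{4(k-1)}.
\]
\end{theorem}

For example, take $K=1000$ and $M/N=1/2$. The delivery of \cite{TR} can be improved if there are at most $8$ files, and it is optimal if there are at least $11$.

\begin{remark}
The converses in \cite{WTP,YMA,CHWW} order some users with distinct requests and add up, over $j$, the fraction of a file cached by none of the first $j$ users. This cannot prove Theorem~\ref{thm:converse} when $N\le k-1$. Any $k-1$ coordinates of a uniform point of $X$ are independent. So if $c_i$ of the first $j$ users lie in $\calP_i$, that fraction is $\prod_i(1-c_i/q)\le p^j$, and the sum is at most $\rho(N)$.
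\end{remark}

\section{Comparison with Existing Schemes}
\label{sec:comp}

For $K=qk$ and $M/N=1/q$, the scheme of \cite{YMA} has subpacketization level $F^{YMA}=\binom Kk$. It serves $n$ distinct requests at rate
\[
R^{YMA}(n)=\frac{\binom K{k+1}-\binom{K-n}{k+1}}{\binom Kk}.
\]
It is shown there that $R^{YMA}(\min\{N,K\})$ is the least worst-case rate over all uncoded placements. We have $\binom K{k+1}/\binom Kk=(q-1)k/(k+1)$ and $\binom{K-n}{k+1}/\binom K{k+1}\le(1-\frac{k+1}K)^n\le p^n$. Thus
\begin{equation}
R^{YMA}(n)\ge\frac k{k+1}\rho(n).
\label{eq:yma}
\end{equation}

With the SPC placement, the evident options are \eqref{eq:TR}, or sending MDS parities of each requested file separately. The better of the two has rate $\min\{q-1,np\}$. At $n=q$ this exceeds $\rho(n)$ by the factor $1/(1-p^q)\ge4/3$, however large $k$ is.

Instead, let the server use Theorem~\ref{thm:scheme} when $p^n>1/k$, and \eqref{eq:TR} otherwise. We show in the Appendix that this rule performs as follows.

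\begin{claim}
\label{claim:comp}
For all $q$, $k$ and every demand for $n$ distinct files, the rule has rate at most
\[
\Big(1+\frac1k\Big)\Big(1+\frac2k\Big)R^{YMA}(n)
\]
and uses at most $k^{1+q\ln q}\,q^{k-1}$ pieces per file.
\end{claim}

For fixed $q$ we have $F^{YMA}/q^{k-1}=(q/(q-1))^{(q-1)k+o(k)}$, as computed in \cite{TR}. The polynomial factor in Claim~\ref{claim:comp} leaves this exponent unchanged.

If the placement can be chosen, there is a simple variant for small libraries. Take the SPC code of length $k+1$ and assign the $qk$ users to its first $k$ classes. Claim~\ref{claim:alg} then gives
\[
R^{+}=\rho(N),\qquad F^{+}=q^{k+N}.
\]
By \eqref{eq:yma}, for $N\le K$ this rate is within the factor $(k+1)/k$ of \cite{YMA}, the factor that \cite{TR} obtains for $N\ge K$. For $N\le k$ it is exactly optimal for this placement. This follows from Lemma~\ref{lem:peel} with $m=N$ and $T=\emptyset$, whose proof does not require the last class to decode. Table~\ref{tab:comp} lists some values.

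\begin{table}[t]
\centering
\caption{Rates and subpacketization levels for $N=2$, $M/N=1/2$}
\label{tab:comp}
\begin{tabular}{cccccc}
\hline\hline
$K$ & 8 & 12 & 16 & 20 & 24\\
\hline\hline
Rate of \cite{TR} & 1 & 1 & 1 & 1 & 1\\
$R^*(2)$ & 0.833 & 0.800 & 0.786 & 0.778 & 0.773\\
$R^{+}$ & 0.750 & 0.750 & 0.750 & 0.750 & 0.750\\
$R^{YMA}(2)$ & 0.714 & 0.727 & 0.733 & 0.737 & 0.739\\
\hline
$F^{+}$ & 64 & 256 & 1024 & 4096 & 16384\\
$F^{YMA}$ & 70 & 924 & 12870 & 184756 & 2704156\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
\label{sec:concl}

The SPC placement supports asymptotically all of the gain from repeated demands that is possible with uncoded placement. For fixed $q$ and large $k$, its worst-case rate falls below $q-1$ only while the library is logarithmic in the number of users. Beyond that size, no delivery scheme improves on the one in \cite{TR}.

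The constants in our bounds on the $1/k$ term differ by a factor polynomial in $q$, and we have closed this gap only for $q=N=2$. We have not determined $N^*$ when $k$ is small compared with $q$. It would also be useful to know whether the further splitting of subfiles during delivery can be avoided.

\appendix

\subsection*{Proof of Claim \ref{claim:alg}}

The $m$-th summand of $Y_s(z)$ does not depend on $z_m$. For $A\subseteq[n]$, let $z^{A\to0}$ be $z$ with the coordinates in $A$ set to zero. Then
\[
\sum_{A\subseteq[n]}(-1)^{|A|}Y_s(z^{A\to0})=0,
\]
since for $m\notin A$ the $m$-th summands for $A$ and $A\cup\{m\}$ cancel. All terms with $A\ne\emptyset$ are transmitted, so the users know $Y_s(z)$ for every $z$. The server sends $(q-1)(q^n-(q-1)^n)$ vectors, and a file consists of $q^n$ vectors of the same length. The rate is therefore $\rho(n)$.

Let $i\in I$ and $r=d_{i,l}$. For $s\in\bbZ_q$ put
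\[
\Delta_s(z)=\bfu_r(z^{r\to s})-\bfu_r(z^{r\to0}),
\]
so that $\Delta_0=0$. For $s\ne0$, user $U_{i,l}$ applies $C_i(\bfv_{l,z_r})$ to $Y_s(z)$. If $m\ne r$, both $z^{m\to s}$ and $z^{m\to0}$ have $r$-th coordinate $z_r$, so the user can cancel the $m$-th summand by Lemma~\ref{lem:view}. This leaves $C_i(\bfv_{l,z_r})\Delta_s(z)$. As $z_r$ varies, $\Delta_s(z)$ stays the same and $\bfv_{l,z_r}$ runs over a basis. Hence the user obtains $\Delta_s(z)$.

By Lemma~\ref{lem:view} again, for every $t\in\bbZ_q$ it can now compute
\[
C_i(\bfv_{l,t})\big(\bfu_r(z^{r\to t})-\Delta_t(z)\big)=C_i(\bfv_{l,t})\bfu_r(z^{r\to0}).
\]
These values determine $\bfu_r(z^{r\to0})$. Adding $\Delta_{z_r}(z)$ gives $\bfu_r(z)$, and \eqref{eq:basis} gives $\bfw_r(z)$. \hfill$\square$

\subsection*{Proof of Claim \ref{claim:delta}}

We use the standard uncrossing inequality (see \cite{Lov}). Let $f$ be submodular on the subsets of a finite set, and let $L_s$ be the set of elements lying in at least $s$ of the sets $A_1,\dots,A_t$. Then
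\begin{equation}
\sum_{s=1}^tf(A_s)\ge\sum_{s=1}^tf(L_s).
\label{eq:uncross}
\end{equation}
To see this, replace two incomparable sets by their union and intersection. This preserves every $L_s$, does not increase the left side, and increases $\sum_s|A_s|^2$. The process ends in a chain, which must be $L_1\supseteq\dots\supseteq L_t$.

Submodularity of $h$ gives $\lambda_J\ge0$. If $A=\bigcup_{l\in Q}B_{i,l}$ with $0<|Q|<q$, then \eqref{eq:uncross} gives
\begin{align*}
\sum_{l\in Q}h(J[\oB_{i,l}])&\ge(|Q|-1)h(J)+h(J[\overline A]),\\
\sum_{l\notin Q}h(J[\oB_{i,l}])&\ge(q-|Q|-1)h(J)+h(J[A]).
\end{align*}
Adding these yields $\delta_i(J)\ge\lambda_J(A)$.

Now let $J\subseteq J'$. Submodularity gives
\[
h(J'[\oB_{i,l}])-h(J[\oB_{i,l}])\ge h(J\cup J'[\oB_{i,l}])-h(J).
\]
The $q$ sets $J\cup J'[\oB_{i,l}]$ cover each element of $J$ exactly $q$ times, and each element of $J'\setminus J$ exactly $q-1$ times. By \eqref{eq:uncross}, their values under $h$ add up to at least $(q-1)h(J')+h(J)$. So the sum over $l$ of the right side above is at least $(q-1)(h(J')-h(J))$. This says that $\delta_i(J')\ge\delta_i(J)$. \hfill$\square$

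\subsection*{Proof of Claim \ref{claim:parity}}

The function $\lambda=\lambda_J$ is nonnegative, submodular and invariant under complementation, and $\lambda(\emptyset)=\lambda(X)=0$. Hence $\lambda(A\cup A')$ and $\lambda(A\setminus A')$ are both at most $\lambda(A)+\lambda(A')$.

Let $S(x)=x_1+\dots+x_{k-1}$, computed over the integers, and let $L_s=\{x\in X:S(x)\ge s\}$. Consider the sets $A_{i,t}=\{x\in X:x_i\ge t\}$ for $i<k$ and $1\le t\le q-1$. A point $x$ lies in exactly $S(x)$ of them. By \eqref{eq:uncross} and Claim~\ref{claim:delta},
\[
\sum_{s\ge1}\lambda(L_s)\le\sum_{i,t}\lambda(A_{i,t})\le(q-1)\sum_{i=1}^{k-1}\delta_i(J).
\]
By the parity check, $B_{k,l}$ is the union of the sets $L_s\setminus L_{s+1}$ over $s\equiv l\pmod q$. Since $L_0=X$,
\[
\sum_l\lambda(B_{k,l})\le\sum_{s\ge0}\lambda(L_s\setminus L_{s+1})\le2\sum_{s\ge1}\lambda(L_s).
\]
Combining the two displays proves the claim. \hfill$\square$

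\subsection*{Proof of Theorem \ref{thm:binary}}

The upper bound follows from Theorem~\ref{thm:scheme} and \eqref{eq:TR}. For $N\le k$ the lower bound is Theorem~\ref{thm:converse}(a). At $N=k$ it equals $1$, because $2^k\ge4(k-1)$. It extends to $N>k$ by monotonicity. The bounds on $N^*$ follow.

It remains to attain the lower bound for $N=2$. For $k=2$ this is done by \eqref{eq:TR}, so let $k\ge3$. We work over a sufficiently large finite field $\bbF$ of characteristic two. Note that $X$ is the set of words of even weight.

\emph{Step 1: a family of operators.} Let $E_{i,l}$ be the operator on $\bbF^{\bbZ_2^k}$ that acts on the basis vector of a word $x$ by flipping $x_i$ if $x_i\ne l$, and sends it to zero if $x_i=l$. Operators with different $i$ commute, $E_{i,l}^2=0$, and $E_{i,0}E_{i,1}+E_{i,1}E_{i,0}$ is the identity. Hence $D=\sum_{i,l}c_{i,l}E_{i,l}$ satisfies $D^2=0$ whenever
\begin{equation}
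\sum_{i=1}^kc_{i,0}c_{i,1}=0.
\label{eq:iso}
\end{equation}
Assume \eqref{eq:iso}. We need two facts.

(i) If $c_{i,l}\ne0$, then $D$ is injective on the vectors supported on $\{x:x_i\ne l\}$. Indeed, the part of the output on $\{x:x_i=l\}$ is a copy of the input multiplied by $c_{i,l}$.

(ii) If $c_{i,l}=0$, then $D$ has rank at most $|X|/4$ on the vectors supported on $\oB_{i,l}$. To see this, note that on the subcube $\{x:x_i\ne l\}$, which has $|X|$ words, $D$ acts as $D'=\sum_{i'\ne i}\sum_{l'}c_{i',l'}E_{i',l'}$. We may assume $D'\ne0$. Since $(D')^2=0$, its rank on the subcube is at most $|X|/2$. It interchanges the even and odd words, so this rank is the sum of its ranks on the two parities. By the argument in (i), and since $k-1\ge2$, each of these is at least $|X|/4$. So both equal $|X|/4$.

\emph{Step 2: choice of coefficients.} Cut each subfile into $k-1$ parts, so that file $m$ is a vector $\bfw_m$ of $L=(k-1)|X|$ symbols. To each part of file $m$ we apply an operator $D$ that satisfies \eqref{eq:iso}. Call a class pure for $m$ if both of its users request $W_m$.

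If the number of pure classes is not one, we can satisfy \eqref{eq:iso} with $c_{i,l}\ne0$ exactly when $d_{i,l}=m$. We use this choice for all parts. If $\calP_{i_0}$ is the only pure class, index the parts by $j\in[k]\setminus\{i_0\}$. For part $j$, put $c_{i,l}=1$ if $d_{i,l}=m$ or $i=j$, and $c_{i,l}=0$ otherwise. The sum in \eqref{eq:iso} is then $1+1=0$.

Let $\mathbf A_m$ be the resulting block diagonal map. If a user requests $W_m$, then by (i) $\mathbf A_m$ is injective on the symbols that it lacks. If it requests the other file, its coefficient is nonzero in at most one part. By (ii), the rank of $\mathbf A_m$ on the symbols that it lacks is then at most $(k-2)|X|/4+|X|/2=k|X|/4$.

\emph{Step 3: compression.} After a user subtracts the contribution of its cache from $(\mathbf A_1\bfw_1,\mathbf A_2\bfw_2)$, the remainder lies in a known subspace of dimension at most $r=L/2+k|X|/4$. In the manner of \cite{SDL}, the server sends the image of $(\mathbf A_1\bfw_1,\mathbf A_2\bfw_2)$ under a linear map to $\bbF^r$ that is injective on all $2k$ of these subspaces. Such a map exists over a large field, since each condition is ensured by the nonvanishing of a nonzero polynomial in its entries. Each user thus recovers $(\mathbf A_1\bfw_1,\mathbf A_2\bfw_2)$, and hence its file. The rate is
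\[
\frac rL=\frac12+\frac k{4(k-1)}=\frac34+\frac1{4(k-1)},
\]
as required. \hfill$\square$

\subsection*{Proof of Claim \ref{claim:comp}}

The function $\rho(n)$ increases with $n$, while $\rho(n)/n$ decreases. Also $\rho(q-1)\ge(q-1)/2$, because $p^{q-1}\le1/2$. It follows that $\min\{n,q-1\}\le2\rho(n)$ for all $n\ge1$.

If $p^n>1/k$, Theorem~\ref{thm:scheme} therefore gives rate at most $(1+2/k)\rho(n)$. In this case $n<q\ln k$, since $p\le e^{-1/q}$. So each subfile is cut into $kq^n\le k^{1+q\ln q}$ pieces.

If $p^n\le1/k$, the subfiles are not cut, and the rate is
\[
q-1\le\frac{\rho(n)}{1-1/k}\le\Big(1+\frac2k\Big)\rho(n).
\]
In both cases the claim follows from \eqref{eq:yma}. \hfill$\square$

\end{document}
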